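# Counting the stationary points of principal component inference with a large-entry prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fourth-power prior of fixed strength $S$, which favors large entries, turns principal component analysis into a nonlinear eigenvalue problem. We count its solutions in the real Gaussian spiked covariance model with $N$ variables, $T$ samples and a spike on one coordinate. The ratio $r=\lim N/T$ is taken off the spectral threshold, and $S$ outside a discrete set. For $r<1$ the number of solutions, up to sign, is an explicit polynomial in $N$ plus twice an asymptotically Poisson variable of mean $36S^2/(r(1-r))$. The polynomial has degree $\max(1,\lfloor S/S_+\rfloor)$, where $S_+$ is the condensation threshold predicted by the replica method. For $r>1$ the number exceeds every power of $N$. We also list all local maxima, and show that in the presence of a spike the global maximum does not condense on a wrong coordinate, with probability tending to one.

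## I. Introduction

The top eigenvector of a sample covariance matrix carries no information on a population spike $\gamma>1$ once the sampling noise $r$ exceeds $r_c=(\gamma-1)^2$, a phenomenon known as the BBP transition [3], [4]. For components known to have large entries, Monasson and Villamaina [2] proposed to reward the inverse participation ratio $\sum_i\xi_i^4$. Monasson [1] analyzed the resulting posterior with replicas. He found three solutions: an uncondensed one, one condensed on the signal for prior strengths above $S_-$, and one condensed on an arbitrary site above $S_+$.

Without the prior, the log-posterior has exactly $N$ stationary points up to sign, namely the eigenvectors. How many does it have with the prior? For $r<1$, $r\neq r_c$ and a spike on one coordinate, we obtain this number down to its fluctuations of order one (Theorem 1). Solutions condensed on $k$ noise sites appear exactly at strength $kS_+$. Every bulk eigenvector survives, and a Poisson number of nearly degenerate pairs produce two more solutions each. For all $r\neq r_c$ we then find the local maxima (Theorem 2) and the global one (Theorem 3). This gives a rigorous meaning to the thresholds $S_\pm$ of [1]. It also corrects the prediction made there that the overlap vanishes above $S_+$.

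Stationary points of random landscapes are usually counted on the exponential scale, by the Kac–Rice formula [5]. On-site potentials were treated in this way in [6], [7], in a scaling where they act on entries of typical size. That scale cannot resolve a polynomial count. Ge and Ma [8] counted exactly the local maxima of a random tensor objective, within a superlevel set. The closest work is by Zhang, Milzarek, Wen and Yin [9], who study our function for deterministic matrices that are diagonal or of rank one, or when one of the two terms dominates. None of these cases applies here.

We borrow three ideas from the theory of nonlinear waves: continuation from decoupled sites [10], the slope criterion for stability [11], and the bifurcation of a two-level system [12]. We also need the smallest eigenvalue gaps. Their Poisson limit is known for the GOE [13] and for Wigner matrices [14], and we include a proof for our ensemble.

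## II. Probabilistic framework

### A. Spiked covariance model and prior

Let $X$ be an $N\times T$ matrix of independent standard Gaussians, with $N/T\to r\in(0,\infty)$. Fix $\gamma\ge1$ and put
$$W=XX^{\mathsf T}/T,\qquad D=\mathrm{diag}(\sqrt\gamma,1,\dots,1),\qquad \hat C=DWD .$$
The population component is $e_1$, as in [1, Sec. IV-C]. Write $\theta=\gamma-1$, $\gamma_1=\gamma$, and $\gamma_i=1$ for $i\ge2$. **We assume throughout that $r\ne r_c=\theta^2$.**

For fixed $S>0$, maximum a posteriori inference maximizes
$$H(\xi)=\tfrac12\,\xi^{\mathsf T}\hat C\xi+S\sum_i\xi_i^4$$
over the unit sphere. With $\kappa=4S$ and powers taken entrywise, the stationary points solve
$$(\mu-\hat C)\xi=\kappa\,\xi^3,\qquad \|\xi\|=1. \tag{1}$$
A *state* is a pair $\pm\xi$ of solutions. Its Hessian is the restriction to $\xi^\perp$ of $M=\hat C-\mu+3\kappa\,\mathrm{diag}(\xi^2)$.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\hat C$, with eigenvectors $v_\alpha$ chosen so that $v_\alpha(1)\ge0$. The model is invariant under orthogonal maps fixing $e_1$.

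"W.h.p." means with probability tending to one. An *overwhelming* probability is $1-O(N^{-p})$ for every $p$. We write $Y\prec Z$ if, for each $\epsilon>0$, w.h.p. $Y\le N^\epsilon Z$ simultaneously for all indices and states involved. The letters $c,C$ denote positive constants.

### B. Thresholds for the prior strength

Let $\lambda_\pm=(1\pm\sqrt r)^2$ and $B=[\lambda_-,\lambda_+]$. Parametrize $z\notin B$ by
$$z=z(y)=(1+y)(r+y)/y,\qquad 0<|y|<\sqrt r.$$
As $z$ runs over $(\lambda_+,\infty)$, $y$ decreases from $\sqrt r$ to $0$. Define
$$h_\gamma(z)=z-\gamma(1+y)=\frac{(1+y)(r-\theta y)}{y},$$
$$\sigma_\gamma(y)=\frac{h_\gamma(z)h_\gamma'(z)}4=\frac{(1+y)(r-\theta y)(r+\theta y^2)}{4y(r-y^2)} .$$
The functions $h_1,\sigma_1$ correspond to $\gamma=1$. We have $h_\gamma=\gamma h_1-\theta z$, and $1/h_1(z)$ is the average of $1/(z-x)$ under the Marchenko–Pastur law.

Put $S_+=\min_{(0,\sqrt r)}\sigma_1$ and, for $r>r_c$, $S_-=\min_{(0,\sqrt r)}\sigma_\gamma$. After a change of variable these are the formulas for $S_\pm$ in [1].

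For $y\in(0,\sqrt r)$, $h_\gamma$ is positive exactly when $y<y_*=\min(\sqrt r,r/\theta)$. Consider the equations
$$k\,\sigma_1(y)=S,\qquad 0<y<\sqrt r\quad(k\ge1), \tag{2}$$
$$\sigma_\gamma(y)+k\,\sigma_1(y)=S,\qquad 0<y<y_*\quad(k\ge0). \tag{3}$$
Call $S$ *regular* if all their roots are simple and no root of (2) equals $y_*$. There are no roots when $kS_+>S$, so a bounded interval contains only finitely many irregular values.

Equation (2) is the cubic
$$4Sy^3+(kr^2-4Sr)y+kr^2=0, \tag{4}$$
which has a negative root. Since $\sigma_1$ diverges at both ends of $(0,\sqrt r)$, (2) has exactly two roots when $S>kS_+$.

Let $n_k$ be the number of roots of (3). If $r>r_c$, then $n_k=2$ for $S>\min(\sigma_\gamma+k\sigma_1)$ and $n_k=0$ below this value. Indeed, for $\theta>0$, clearing denominators gives a quartic that is positive at $0$ and $\sqrt r$ and negative at $\pm\infty$.

### C. Random matrix estimates

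We use three published results. Let $R(z)=(z-W)^{-1}$.

**(R1)** [15, Thms. 2.4, 2.5, 2.10 and Rems. 2.6, 2.7]. Fix $\epsilon>0$. With overwhelming probability, the nonzero eigenvalues of $W$ lie within $o(1)$ of $B$, and
$$\max_{i,j}\big|R_{ij}(z)-\mathbf 1_{i=j}/h_1(z)\big|=o(1).$$
This holds uniformly over $\epsilon\le|z|\le1/\epsilon$ such that $\operatorname{Im}z\ge N^{-1+\epsilon}$ or $\operatorname{dist}(z,B)\ge\epsilon$.

**(R2)** [4], [16]. If $r<r_c$, then in probability $\lambda_1\to z(y_*)>\lambda_+$ and $\lambda_2\to\lambda_+$; we call $\lambda_1$ the outlier. If $r>r_c$, then $\lambda_1\to\lambda_+$, and $N^{2/3}(\lambda_1-\lambda_2)$ converges in law to a positive variable.

**(R3)** [17, Prop. A.3]. If $r<1$, then $\mathbb P(\lambda_{\min}(W)\le x)\le(Cx)^{(T-N+1)/2}$.

The matrix $\hat C$ has the spectrum of $W^{1/2}D^2W^{1/2}$, a nonnegative perturbation of $W$ of rank at most one. So for $r<1$ each moment of $1/\lambda_N$ stays bounded. Moreover, with overwhelming probability, $\lambda_N\ge\lambda_--o(1)$ and
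$$\text{every interval of length }\ell\text{ contains at most }C(N\ell+N^\epsilon)\text{ eigenvalues.} \tag{5}$$

For general $r$, write
$$G(z)=(z-\hat C)^{-1}=D^{-1}\big(R^{-1}-\theta z\gamma^{-1}e_1e_1^{\mathsf T}\big)^{-1}D^{-1}.$$
The Sherman–Morrison formula turns (R1) into
$$\max_{i,j}\big|G_{ij}(z)-\mathbf 1_{i=j}/h_{\gamma_i}(z)\big|=o(1) \tag{6}$$
on any part of its domain where $|h_\gamma|\ge c$.

Set $\mu_0=\lambda_-/2$ if $r<1$, and $\mu_0=\lambda_+/2$ otherwise. Near $B$ we have $|y|\approx\sqrt r\neq r/\theta$. Hence $c\le|h_{\gamma_i}|\le C$ on a fixed neighborhood of $B$ intersected with $\{\operatorname{Re}z\ge\mu_0\}$.

## III. Calculation of the stationary points

### A. General dichotomy

**Lemma 1.** *For small enough $\delta>0$, every state with $\mu\ge\mu_0$ and $\operatorname{dist}(\mu,B)\le\delta$ satisfies*
$$\|(\mu-\hat C)\xi\|\prec N^{-1},\qquad \|\xi\|_\infty^2\prec N^{-1}.$$
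*This holds simultaneously for all couplings in $[0,\kappa]$.*

*Proof.* Let $f=(\mu-\hat C)\xi$. By (1), $\|f\|_1\le\kappa$.

First take $z=\mu+i\delta$. The Marchenko–Pastur law has mass at least $c\delta^{3/2}$ within $2\delta$ of $\mu$, and $\operatorname{Im}y<0$. Therefore $\operatorname{Im}h_\gamma\ge\operatorname{Im}h_1\ge c\sqrt\delta$. By (6) and the identity $GG^*=-\operatorname{Im}G/\operatorname{Im}z$,
$$1\ge\|G(z)f\|^2=-\delta^{-1}f^{\mathsf T}\operatorname{Im}G(z)f\ge c\,\delta^{-1/2}\|f\|^2-o(1).$$
Thus $\|f\|\le C\delta^{1/4}$.

Now take $z=\mu+i\eta$ with $\eta=\max(\|f\|,N^{-1+\epsilon})$. Then $\xi=G(z)(f+i\eta\xi)$ and $\|f+i\eta\xi\|^2\le2\eta^2$. Fix $k$, and let $K$ index the $k$ largest entries of $|\xi|$. The same identity and (6) give
$$\sum_{i\in K}\xi_i^2\le2\eta\,\|(\operatorname{Im}G)_{KK}\|\le C\eta$$
for large $N$, with $C$ independent of $k$ and $\delta$. Outside $K$ we then have $\xi_i^2\le C\eta/k$, so
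$$\|f\|\le\kappa\|\xi^3\|\le\kappa(C\eta)^{3/2}+\kappa C\eta/k .$$
For large $k$ and small $\delta$ the right side is less than $\eta$. Hence $\eta=N^{-1+\epsilon}$, and both bounds follow. ∎

Decrease $\delta$ so that the limit of the outlier, and $z(y)$ for every root of (2) and (3), exceed $\lambda_++2\delta$. We call the states of Lemma 1 *extended*, and those with $\mu>\lambda_++\delta$ *condensed*. Every state has $\lambda_N\le\mu\le\lambda_1+\kappa$. So for $r<1$ there are w.h.p. no others.

### B. Case of condensed states

**Proposition 2.** *Let $S$ be regular. W.h.p. the condensed states are in bijection with the following data:*

- *a nonempty set $I$ of sites, with $k=|I\setminus\{1\}|$;*
- *signs on $I$, up to a global flip;*
- *a root $y$ of (2) if $1\notin I$, or of (3) if $1\in I$.*

*The state has $\mu=z(y)+o(1)$. It is $o(1)$-close in $\ell^4$ to the vector with entries $\pm(h_{\gamma_i}(\mu)/\kappa)^{1/2}$ on $I$ and zero elsewhere. It is nondegenerate, and it is a local maximum if and only if $I$ is a singleton $\{i\}$, $y<y_*$ and $\sigma_{\gamma_i}'(y)<0$.*

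The sites outside $I$ carry a positive fraction of the Euclidean norm, which is why we work in $\ell^4$.

*Proof.* Restrict $\mu$ to a compact interval $[\lambda_++\delta,C]$ containing all relevant values. Put $F=D^{-1}(\kappa\xi^3+\theta\mu\xi_1e_1)$. Since $R'=-R^2$, equation (1) is equivalent to the vanishing of
$$\Phi(\xi,\mu)=\big(D\xi-R(\mu)F,\ \ -F^{\mathsf T}R'(\mu)F-\theta\xi_1^2-1\big).$$
Let $\Phi_0$ be the same map with $R$ replaced by the scalar $1/h_1$.

By (R1) and Cauchy's formula, $R-1/h_1$ and its first two derivatives have entries $o(1)$ and bounded operator norm. By Riesz–Thorin interpolation, their norms from $\ell^{4/3}$ to $\ell^4$ are $o(1)$. The polynomial map $F$ sends $\ell^4\times\mathbb R$ to $\ell^{4/3}$, with bounds independent of $N$. Hence $\Phi-\Phi_0=o(1)$ in $C^1$ on bounded sets, as maps of $\ell^4\times\mathbb R$ to itself.

The $i$th entry of the first component of $\Phi_0$ is $(h_{\gamma_i}\xi_i-\kappa\xi_i^3)/(\sqrt{\gamma_i}\,h_1)$. When these entries vanish and $\xi$ has support $I$, the second component equals
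$$\sum_ih_{\gamma_i}'\xi_i^2-1=S^{-1}\sum_{i\in I}\sigma_{\gamma_i}(y)-1. \tag{7}$$
So the zeros of $\Phi_0$ are the listed data.

At such a zero, the $\xi$-block of $d\Phi_0$ is diagonal. Its entries are proportional to $-2h_{\gamma_i}$ on $I$ and to $h_{\gamma_i}$ off $I$. Its Schur complement is the $\mu$-derivative of the right side of (7). All are nonzero by regularity. Up to signs and permutations there are boundedly many zeros, so $(d\Phi_0)^{-1}$ is bounded uniformly over them and over $N$. The second derivatives of $\Phi_0$ are bounded too. By the inverse function theorem, a ball of fixed radius around each zero contains exactly one zero of $\Phi$, at distance $o(1)$.

Conversely, a zero of $\Phi$ has $\|\xi\|_4\le1$ and $\Phi_0=o(1)$. We have
$$|h_1x-\kappa x^3|\ge c\operatorname{dist}\big(x,\{0,\pm\sqrt{h_1/\kappa}\}\big).$$
So $\xi$ is $o(1)$-close in $\ell^4$ to a vector with boundedly many nonzero entries. Compactness in finite dimension then places $(\xi,\mu)$ within $o(1)$ of a zero of $\Phi_0$. This proves the bijection.

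For stability, write $D^{-1}MD^{-1}=\Lambda-R^{-1}$, where $\Lambda$ is diagonal with
$$\Lambda_i=\big(3\kappa\xi_i^2+(\gamma_i-1)\mu\big)/\gamma_i.$$
As $R$ is positive definite, $M$ has the inertia of $\Lambda^{1/2}R\Lambda^{1/2}-1$. The trace of $\Lambda$ is bounded, so by (R1) this matrix is $\Lambda/h_1-1+o(1)$ in operator norm. The entry $\Lambda_i/h_1-1$ has the sign of $3\kappa\xi_i^2-h_{\gamma_i}$, and stays away from zero. Thus $M$ is invertible. It has $|I|$ positive eigenvalues if $y<y_*$, and $|I|+1$ otherwise.

Restriction to $\xi^\perp$ removes one positive eigenvalue if $\xi^{\mathsf T}M^{-1}\xi>0$, and one negative eigenvalue if $\xi^{\mathsf T}M^{-1}\xi<0$. Along the unnormalized branch of solutions of $(\mu-\hat C)\xi=\kappa\xi^3$ we have $M\,\partial_\mu\xi=\xi$. So $2\xi^{\mathsf T}M^{-1}\xi=\partial_\mu\|\xi\|^2$, which is the Schur complement of $d\Phi$. By (7) it has the sign of $-\sum_{i\in I}\sigma'_{\gamma_i}(y)$. The criterion follows. ∎

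### C. Smallest eigenvalue gaps

In this subsection and the next, $r<1$. Put
$$t_\alpha=N^{3/2}(\lambda_\alpha-\lambda_{\alpha+1}),\qquad \tau=N^{-4/3},\qquad a=\frac1{8r(1-r)}.$$

**Lemma 3.**

*(i) The sum of the densities of the $t_\alpha$ is at most $Ct$ for $t\le\sqrt N$.*

*(ii) The expected number of $\alpha$ with $\lambda_\alpha-\lambda_{\alpha+2}\le2\tau$ tends to zero.*

*(iii) The points $t_\alpha$ converge in law to a Poisson process on $[0,\infty)$ of intensity $a\,t\,dt$.*

*Proof.* On the chamber $\lambda_1>\dots>\lambda_N>0$, the Wishart eigenvalue density is $\Delta w$. Here $\Delta=\prod_{\alpha<\beta}(\lambda_\alpha-\lambda_\beta)$ and
$$w\propto\prod_\alpha\lambda_\alpha^{(T-N-1)/2}e^{-T\lambda_\alpha/2}\int_{\|x\|=1}\exp\Big(\frac{T\theta}{2\gamma}\sum_\alpha\lambda_\alpha x_\alpha^2\Big)dx .$$
Differentiate under the integral and use $\sum x_\alpha^2=1$. This gives $|\partial_\alpha\log w|\le CN(1+1/\lambda_N)$ and
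$$U:=\frac{\nabla^2w}{N^3w}=\frac1{4N}\sum_\alpha\Big(\frac{T-N}{N\lambda_\alpha}-\frac TN\Big)^2+O\Big(\frac{1+\lambda_N^{-2}}N\Big).$$
The Marchenko–Pastur averages of $x^{-1}$ and $x^{-2}$ are $(1-r)^{-1}$ and $(1-r)^{-3}$. With (R3), we obtain $U\to2a$ in $L^1$.

The polynomial $\Delta$ is harmonic, because its Laplacian is antisymmetric and of lower degree. We will therefore apply Green's formula in the chamber. The face $\lambda_N=0$ and infinity contribute nothing.

(i) As in [13], we compare a close pair with a merged one. Use coordinates $s=\lambda_\alpha-\lambda_{\alpha+1}$, the midpoint $m$, and the other eigenvalues. Let $Y_\alpha$ be the integral of $w\Delta/s$ over the wall $s=0$ in these coordinates. Green's formula gives
$$2\sum_\alpha Y_\alpha=\int\Delta\,\nabla^2w=N^3\,\mathbb EU .$$
The dependence of $\Delta/s$ on $s$ is through the factors $(m-\lambda_\beta)^2-s^2/4$, which are largest at $s=0$. Also $w\le e^{Ts/4}w|_{s=0}$. So the density of the gap is at most $s\,e^{Ts/4}Y_\alpha$, which proves (i).

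(ii) We use an interlacing argument of the kind found in [18]. Delete the last row and column of $\hat C$, and let $\lambda'_\beta$ be the eigenvalues of this minor. Let $\zeta_\beta$ be the coordinates, in its eigenbasis, of the deleted column without its diagonal entry. Given the minor, the $\zeta_\beta$ are independent centered Gaussians of variance $\lambda'_\beta/T$.

Suppose $\lambda_\alpha-\lambda_{\alpha+2}\le2\tau$. By interlacing, $\lambda'_\alpha$ and $\lambda'_{\alpha+1}$ lie in $[\lambda_{\alpha+2},\lambda_\alpha]$. One of $v_\alpha,v_{\alpha+1}$, say $v$, has $v(1)^2\le1/2$. Its eigenvalue equation gives $|v(N)\zeta_\beta|\le2\tau$ for $\beta=\alpha,\alpha+1$. Given the eigenvalues and the first coordinates, invariance gives $|v(N)|\ge c/\sqrt N$ with probability at least $1/2$. Consequently
$$\mathbb P(\lambda_\alpha-\lambda_{\alpha+2}\le2\tau)\le2\,\mathbb P\big(\lambda'_\alpha-\lambda'_{\alpha+1}\le2\tau,\ |\zeta_\alpha|,|\zeta_{\alpha+1}|\le C\tau\sqrt N\big).$$
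Sum over $\alpha$ and apply (i) to the minor. The total is at most $C(N\tau)^2N^3\tau^2+o(1)=o(1)$.

(iii) Let $\psi:[0,\infty)\to[0,1]$ be smooth and equal to $1$ beyond a fixed $L$. Call $\alpha$ *good* if its midpoint satisfies
$$m\ge\lambda_-/2,\qquad \sum_{\beta\ne\alpha,\alpha+1}(m-\lambda_\beta)^{-2}\le N^{11/4}.$$
If all other eigenvalues are at least $\tau$ away from $m$, (5) bounds this sum by $CN^{8/3+\epsilon}$. So by (ii), the expected number of bad $\alpha$ with $t_\alpha\le L$ is $o(1)$.

Condition on $m$ and the other eigenvalues, with $\alpha$ good. On $[0,L]$ the conditional density of $t_\alpha$ is proportional to $t(1+O(N^{-1/4}))$. The two adjacent gaps exceed $LN^{-3/2}$ throughout this range. Therefore, for bounded $f$ supported in $[0,L]$,
$$\mathbb E\sum_\alpha f(t_\alpha)\prod_{\beta\ne\alpha}\psi(t_\beta)=K_N(\psi)\int f(t)\,t\,dt+o(1). \tag{8}$$
Here $K_N(\psi)$ does not depend on $f$ and is bounded by (i). The error is uniform in $\psi$ and in $\|f\|_\infty\le C$.

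Suppose also that $\psi$ vanishes near $0$, and put $\Psi=\prod_\alpha\psi(t_\alpha)$. Green's formula for $\Delta$ and $w\Psi$ has no boundary term, so
$$0=\mathbb E\Big[U\Psi+\frac{2\,\nabla\log w\cdot\nabla\Psi}{N^3}+2\sum_\alpha\partial^2_{t_\alpha}\Psi-2\sum_\alpha\partial_{t_\alpha}\partial_{t_{\alpha+1}}\Psi\Big].$$
The second term has expectation $O(N^{-1/2})$, by (i) and the bounds on $\lambda_N$. The last has expectation $o(1)$, by (ii). Since $\int\psi''t\,dt=-1$, (8) yields
$$K_N(\psi)=a\,\mathbb E\Psi+o(1).$$

Interpolate between two such functions by $\psi_p=(1-p)\psi_0+p\psi_1$. By (8), uniformly in $p\in[0,1]$,
$$\frac{d}{dp}\mathbb E\Psi_p=a\,\mathbb E\Psi_p\int(\psi_1-\psi_0)\,t\,dt+o(1).$$
Given a general $\psi$, take $\psi_0$ equal to $1$ beyond a small $\epsilon$, and $\psi_1=\psi\psi_0$. Integrate in $p$, let $N\to\infty$, and then let $\epsilon\to0$ using (i). We find
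$$\mathbb E\prod_\alpha\psi(t_\alpha)\to\exp\Big(-a\int(1-\psi)\,t\,dt\Big),$$
which is the Poisson Laplace functional. ∎

### D. Case of extended states

Group the eigenvalues other than the outlier into *clusters*, by linking neighbors at distance at most $\tau$. By Lemma 3(ii), w.h.p. every cluster is a singleton or a pair.

Let $q(x)=\|x\|_4^4-3\|x\|^4/N$, and let $\bar x$ denote $x$ with its first entry set to zero. Define
$$P_\alpha(\phi)=N^{3/2}\,q(\bar v_\alpha\cos\phi+\bar v_{\alpha+1}\sin\phi).$$
This is a trigonometric polynomial with frequencies $0,2,4$.

**Proposition 4.** *W.h.p. the extended states are as follows. Each singleton gives one state. Each pair $\{\alpha,\alpha+1\}$ gives one state for every zero, modulo $\pi$, of a $\pi$-periodic function. This function differs by $o(1)$ in $C^1$, uniformly over pairs, from the derivative of*
$$\tfrac14t_\alpha\cos2\phi+S\,P_\alpha(\phi). \tag{9}$$

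*Proof.* *Size of the nonlinearity.* For $g\in\mathbb R^n$, $n=N-1$, and $\mathrm{He}_4(x)=x^4-6x^2+3$, we have the identity
$$\frac{\|g\|_4^4}{\|g\|^4}-\frac3n=\frac{\sum_i\mathrm{He}_4(g_i)-3(\|g\|^2-n)^2/n}{\|g\|^4}. \tag{10}$$
Take $g$ standard Gaussian. It follows that $N^{3/2}q(\bar x)$ has bounded moments of all orders whenever $\bar x$ has bounded length and uniform direction in $e_1^\perp$. By invariance, this applies when $x$ is any signed sum of four eigenvectors.

Put $\omega_\alpha=\sqrt N$ for the outlier and $\omega_\alpha=1$ otherwise. Lemma 1 at zero coupling gives $|v_\alpha(1)|\prec\omega_\alpha/\sqrt N$. Also
$$q(x)-q(\bar x)=(1+3/N)x_1^4-6x_1^2\|x\|^2/N. \tag{11}$$
By polarization and a union bound, the symmetric four-linear form of $q$ satisfies
$$|q(v_{\alpha_1},\dots,v_{\alpha_4})|\prec N^{-3/2}+N^{-2}\omega_{\alpha_1}\cdots\omega_{\alpha_4}.$$
Introduce the norm $\|x\|_*=\sum_\alpha\omega_\alpha|\langle v_\alpha,x\rangle|$. Then, for all $\alpha$ and all vectors,
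$$|q(v_\alpha,x,x',x'')|\prec N^{-3/2}\|x\|_*\|x'\|_*\|x''\|_* . \tag{12}$$
For each cluster $J$, (5) gives
$$\sum_{\alpha\notin J}\frac{\omega_\alpha}{\operatorname{dist}(\lambda_\alpha,J)}\prec\frac1\tau. \tag{13}$$

*Localization on a cluster.* Set $\nu=\mu-3\kappa/N$ and $Q=\nabla q/4$. Then (1) reads $(\nu-\hat C)\xi=\kappa Q(\xi)$.

Let $\xi$ be extended, with coefficients $c_\alpha=\langle v_\alpha,\xi\rangle$. By Cauchy–Schwarz, Lemma 1 and (5),
$$\|\xi\|_*^2\le\big(\|(\mu-\hat C)\xi\|^2+N^{-2}\big)\sum_\alpha\frac{\omega_\alpha^2}{(\mu-\lambda_\alpha)^2+N^{-2}}\prec1 .$$
Hence (12) gives $|\nu-\lambda_\alpha||c_\alpha|\prec N^{-3/2}$. The largest $|c_\alpha|$ is at least $1/\|\xi\|_*$, so $\nu$ is at distance $\prec N^{-3/2}$ from the corresponding eigenvalue. Let $J$ be its cluster and $E_J$ the span of the eigenvectors in $J$. Write $\xi\propto x+\rho$, with $x$ a unit vector of $E_J$ and $\rho\perp E_J$. By (13), $\|\rho\|_*\prec N^{-1/6}$.

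*Reduction to the cluster.* Now fix any cluster $J$ and any unit $x\in E_J$. Put $\nu=x^{\mathsf T}\hat Cx+\tau\ell$ and $\tilde Q=Q(x+\rho)/\|x+\rho\|^2$. The components of the equation along $E_J^\perp$ and along $x$ are
$$\rho=\kappa\sum_{\alpha\notin J}\frac{\langle v_\alpha,\tilde Q\rangle}{\nu-\lambda_\alpha}\,v_\alpha,\qquad \ell=\frac\kappa\tau\langle x,\tilde Q\rangle . \tag{14}$$
On the ball $\|\rho\|_*+|\ell|\le1/2$ we have $|\nu-\lambda_\alpha|\ge\frac12\operatorname{dist}(\lambda_\alpha,J)\ge\tau/2$. By (12) and (13), the right sides of (14) and their derivatives in $(\rho,\ell)$ are $\prec N^{-1/6}$. So (14) has a unique solution in the ball.

Every extended state lies in such a ball, by the localization step and the second equation of (14). Conversely, a state obtained in this way has $\mu$ within $o(1)$ of $B$, and it determines $J$ and $\pm x$. For a singleton no equation remains, and we get exactly one state.

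For a pair, take $x=v_\alpha\cos\phi+v_{\alpha+1}\sin\phi$. Since $|\partial_\phi(x^{\mathsf T}\hat Cx)|\le\tau$, the $\phi$-derivatives of the right sides of (14) obey the same bound. Thus $\|\rho\|_*+\|\partial_\phi\rho\|_*\prec N^{-1/6}$. The remaining equation is
$$N^{3/2}\langle\partial_\phi x,\ \hat Cx+\kappa\tilde Q\rangle=0,$$
and it is $\pi$-periodic by uniqueness. By (12), replacing $\tilde Q$ with $Q(x)$ changes its left side by $o(1)$ in $C^1$. By (11), so does replacing $q(x)$ with $q(\bar x)$. What is left is the derivative of (9). ∎

## IV. Results for the large-entry prior

### A. Warm-up: one pair of close eigenvalues

Let $P$ be the centered Gaussian process with covariance
$$24\cos^4(\phi-\phi')=9+12\cos2(\phi-\phi')+3\cos4(\phi-\phi').$$

**Lemma 5.** *Almost surely, $\frac t4\cos2\phi+SP(\phi)$ has two or four critical points modulo $\pi$, all nondegenerate. The probability $p_4(t)$ that it has four satisfies*
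$$\int_0^\infty p_4(t)\,t\,dt=288\,S^2 .$$

*Proof.* Shift $\phi$ so that the fourth harmonic of $P$ becomes $A\cos4\phi$ with $A>0$, choosing at random between the two possible shifts. Then $\mathbb EA^2=6$. Up to a constant, the function becomes
$$b_1\cos2\phi+b_2\sin2\phi+SA\cos4\phi,\qquad b=\tfrac t4(\cos\chi,\sin\chi)+b^0 .$$
Here $\chi$ is uniform, $b^0$ is an isotropic Gaussian vector, and $\chi,b^0,A$ are independent.

The critical points solve $b_2/\sin2\phi-b_1/\cos2\phi=4SA$. In two quadrants of the angle $2\phi$, the left side is strictly monotone onto $\mathbb R$. In a third it is negative. In the last it is convex, with minimum $(|b_1|^{2/3}+|b_2|^{2/3})^{3/2}$. So there are four simple roots inside the astroid
$$|b_1|^{2/3}+|b_2|^{2/3}=(4SA)^{2/3}$$
and two outside. This is the switching curve of the Stoner–Wohlfarth model [19], and it encloses the area $6\pi S^2A^2$.

Finally $t\,dt\,d\chi/2\pi=(8/\pi)\,db$, so the integral equals $(8/\pi)\cdot36\pi S^2$. ∎

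### B. Number of stationary points

**Theorem 1.** *Let $r\neq r_c$.*

*(a) If $r<1$ and $S$ is regular, the number of states is*
$$N-\mathbf 1_{r<r_c}+\sum_{1\le k<S/S_+}2^k\binom{N-1}k+\sum_{0\le k<S/S_+}n_k\,2^k\binom{N-1}k+2\Pi_N,$$
*where $\Pi_N$ converges in law to a Poisson variable of mean*
$$\frac{36\,S^2}{r(1-r)} .$$

*(b) If $r>1$ and $S>0$, then for every fixed $p$ there are w.h.p. more than $N^p$ states.*

*Proof.* (a) The two sums count the condensed states, by Proposition 2. The clusters contain $N-\mathbf 1_{r<r_c}$ eigenvalues. By Proposition 4, w.h.p. $2\Pi_N$ is the sum over pairs of their number of states minus two.

A pair gives exactly two states if $t_\alpha\ge C(1+\|P_\alpha\|_{C^2})$. The polynomial $P_\alpha$ is determined by five of its values. So by (10) and invariance, $\|P_\alpha\|_{C^2}$ has bounded moments given the eigenvalues. By Markov's inequality and Lemma 3(i), the expected number of pairs with $t_\alpha>L$ that violate the condition is at most
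$$C\int_L^\infty t^{-4}\,t\,dt=O(L^{-2}).$$

The number $j$ of pairs with $t_\alpha\le L$ is tight. Condition on the eigenvalues and on the first coordinates of the eigenvectors. Let $V$ be the $n\times2j$ matrix of the vectors $\bar v_\alpha$ in these pairs. By invariance, $V$ has the law of $Z(Z^{\mathsf T}Z)^{-1/2}(V^{\mathsf T}V)^{1/2}$ with $Z$ standard Gaussian. By Lemma 1, $V^{\mathsf T}V$ tends to the identity. So for a unit $e\in\mathbb R^{2j}$, the vector $Ve$ has length tending to one and the direction of $Ze'$, where $e'$ is a unit vector tending to $e$ in probability.

On unit vectors, $n^{-1/2}\sum_i\mathrm{He}_4((Ze)_i)$ is a quartic form in $e$. Its coefficients obey the central limit theorem, and the limiting form has covariance $24\langle e,\tilde e\rangle^4$. By (10), the $P_\alpha$ of these pairs converge conditionally to independent copies of $P$.

With Lemma 3(iii), the points $(t_\alpha,P_\alpha)$ therefore converge to an independently marked Poisson process. Simple zeros are stable under $C^1$ perturbations. Let $N\to\infty$ and then $L\to\infty$. By Lemma 5, $\Pi_N$ converges to a Poisson variable of mean $288\,aS^2$, as claimed.

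(b) Fix $k>\max(p,4S/r)$. The cubic (4) then has positive derivative. It is negative at $-\sqrt r$ and positive at $-1$, so it has a simple root $y\in(-\sqrt r,-1)$. At this root $z(y)\in(0,\lambda_-)$ and $h_1,h_\gamma>0$. Since (R1) holds near $z(y)$, the inverse function argument of Proposition 2 applies unchanged. It gives a distinct state for each $k$-subset of $\{2,\dots,N\}$. ∎

Without a spike, the count in (a) reduces to
$$N+\sum_{1\le k<S/S_+}2^k\binom Nk+2\Pi_N .$$
In particular, for $S<S_+$ the prior leaves the number of stationary points unchanged with limiting probability $\exp(-36S^2/(r(1-r)))$. The random term is of order one because two scales coincide. Both the smallest gaps of the real ensemble and the fluctuations of the inverse participation ratio are of order $N^{-3/2}$.

### C. Local maxima

**Theorem 2.** *Let $r\in(0,\infty)\setminus\{r_c\}$ and let $S$ be regular. W.h.p. the local maxima of $H$, up to sign, are exactly:*

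- *one extended state if $r>r_c$, and none if $r<r_c$;*
- *one state condensed on site $1$ for each root of $\sigma_\gamma=S$ in $(0,y_*)$ with $\sigma_\gamma'<0$;*
- *one state condensed on each site $i\ge2$, if $S>\inf_{(0,y_*)}\sigma_1$.*

*In particular, for $r>r_c$ their number is $1+\mathbf 1_{S>S_-}+(N-1)\mathbf 1_{S>S_+}$.*

*Proof.* A state is an eigenvector of $\hat C_\xi=\hat C+\kappa\,\mathrm{diag}(\xi^2)$ with eigenvalue $\mu$, and $M\ge\hat C_\xi-\mu$. An eigenvector of $\hat C_\xi$ with a larger eigenvalue would be an ascent direction. So every local maximum has $\mu\ge\lambda_1$. It is therefore extended or condensed, and it is condensed if $r<r_c$.

The condensed maxima are given by Proposition 2. For the sites $i\ge2$, note that only the smaller of the two roots of $\sigma_1=S$ has $\sigma_1'<0$.

Now let $r>r_c$. Consider the compact set $\mathcal Z$ of couplings in $[0,\kappa]$ together with their states satisfying $\lambda_1\le\mu\le\lambda_++\delta$. On $\mathcal Z$, Lemma 1 gives $\|\xi\|_\infty^2\le N^{-9/10}$, whereas $\lambda_1-\lambda_2\ge N^{-3/4}$ by (R2). By Weyl's inequality, $\xi$ is the top eigenvector of $\hat C_\xi$, $\mu=\lambda_++o(1)$, and $M$ is negative definite on $\xi^\perp$.

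Each point of $\mathcal Z$ thus continues uniquely to nearby couplings as a local maximum, and so stays in $\mathcal Z$. By compactness, the number of points of $\mathcal Z$ over a coupling is constant. At zero coupling it is one. ∎

### D. The maximum a posteriori estimator

For $r>r_c$, define
$$S_0=\min_{\mu>\lambda_+}\frac{h_\gamma(\mu)^2}{8(\mu-\lambda_+)}=\min_{0<y<\sqrt r}\frac{(1+y)^2(r-\theta y)^2}{8y(\sqrt r-y)^2}.$$

**Theorem 3.** *Let $\gamma>1$, $r\ne r_c$, and let $S$ be regular. W.h.p. no global maximum of $H$ is condensed on a site $i\geq2$. More precisely:*

- *If $r>r_c$ and $S<S_0$, it is the extended maximum, and $\xi_1^2=o(1)$.*
- *If $r<r_c$, or if $r>r_c$ and $S>S_0$, it is condensed on site $1$. Its squared overlap is $\xi_1^2=(r-y^2)/(r+\theta y^2)+o(1)$ for a root $y$ of $\sigma_\gamma=S$, which is the smaller root when $r>r_c$.*

*Proof.* At any state, $H=\mu/2-S\|\xi\|_4^4$. The extended maximum therefore has value $\lambda_+/2+o(1)$. A maximum condensed on site $i$ has value $\mathcal E_{\gamma_i}(\mu)+o(1)$, where
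$$\mathcal E_\gamma(\mu)=\frac\mu2-\frac{h_\gamma(\mu)^2}{16S}.$$

Fix any $\mu>\lambda_+$ with $h_\gamma(\mu)>0$, and let $x$ be the unit vector along $G(\mu)e_1$. Then $x^{\mathsf T}\hat Cx=\mu-x_1^2/G_{11}(\mu)$. Minimizing over $x_1^2$ and using (6),
$$\max H\ge\frac\mu2-\frac{x_1^2}{2G_{11}(\mu)}+Sx_1^4\ge\mathcal E_\gamma(\mu)-o(1). \tag{15}$$

At the limiting multiplier $\mu$ of a local maximum on a site $i\ge2$, we have $0<h_\gamma(\mu)<h_1(\mu)$. So $\mathcal E_1(\mu)<\mathcal E_\gamma(\mu)$, and by (15) this maximum is not global. With Theorem 2, this settles the case $r<r_c$.

Let $r>r_c$. If $S>S_0$, then $\mathcal E_\gamma(\mu)>\lambda_+/2$ for some $\mu$, and (15) excludes the extended maximum. If $S<S_0$, then $\mathcal E_\gamma(\mu)<\lambda_+/2$ for all $\mu>\lambda_+$, which excludes the maximum on site $1$.

Finally, (7) gives $\xi_1^2=1/h_\gamma'+o(1)$, which is the stated overlap. ∎

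The replica analysis in [1] predicted that the randomly condensed solution takes over above $S_+$, so that recovery fails at large noise. For the global maximum this does not happen. When $r>r_c$, the threshold $S_+$ marks the appearance of $N-1$ spurious local maxima, and every regular $S>S_0$ gives a positive overlap, however large $r$ is.

## V. Conclusion

For $r<1$, away from the spectral threshold and at regular prior strengths, the stationary points of the large-entry posterior can be listed completely. The condensed ones obey an addition rule: the slopes $\sigma_{\gamma_i}(y)$ of their sites sum to $S$. The extended ones are the deformed eigenvectors, together with a Poisson number of extra pairs whose mean does not depend on the signal.

Several cases remain open. We have not treated $r=r_c$, where the top eigenvector no longer obeys Lemma 1. We have not counted the saddles at $r=1$, where the Poisson mean diverges. For $r>1$ we have only a superpolynomial lower bound, and it would be interesting to know whether the null space of $\hat C$ makes the count exponential.
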